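# ONE SCORE INEQUALITY: A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR ADAEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ADAEVAL estimates the performance of a model under covariate shift, using importance weights learned by logistic regression. Its main theorem gives a normal limit whose variance accounts for the learning of the weights. The original proof takes the linear expansion of the logistic fit from standard theory. We give a short, complete proof of the full theorem. One application of the scalar mean value theorem shows that the fitting error $\delta$, the score $S$ and the information matrix $H_n$ satisfy $\|S-H_n\delta\|\le B\,\delta^\top S$, where $B$ bounds the features. The bound holds for errors of any size and is linear in $\delta$, so it gives the rate and the expansion together. No preliminary consistency theorem, uniform convergence, localization or fixed-point theorem is needed. From probability we use only Chebyshev's inequality, the i.i.d. central limit theorem and Slutsky's lemma.

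## 1 INTRODUCTION

Human labels are expensive, so model evaluation often supplements a few of them with many synthetic ones. Prediction-powered inference makes this combination statistically sound (Angelopoulos et al., 2023; 2024; Boyeau et al., 2025). ADAEVAL (Anonymous, 2027) treats the case where the labeled inputs and the target inputs have different distributions. It reweights the labeled sample by the odds of a classifier trained to tell the two apart. The main result of that paper, its Theorem 2, is a central limit theorem for the reweighted estimator.

The hard part of the theorem is the classifier, whose parameter is defined only implicitly. The original proof refers this part to standard M-estimation arguments (its Remark 1 and Step 4). Those arguments face a familiar obstacle. A Taylor expansion of the score leaves a remainder of order $\|\delta\|^2$, which is of no use until the error $\delta$ is known to be small. A separate argument must therefore locate the fit first. We avoid this by bounding the remainder by a multiple of $\|S\|\,\|\delta\|$. Here $S$ is an explicit centered average, so it is small wherever the fit lies.

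**Problem setting.** Labeled data follow a law $Q$ on pairs $(X,Y)$, and the target law is $P$. The two laws share the conditional distribution of $Y$ given $X$, and $P_X$ has an unknown density $w$ with respect to $Q_X$. For a fixed model $f$ and metric $\phi$, we abbreviate $\phi(f(X),Y)$ to $\phi$. The quantity to estimate is $\mu=\mathbb E_P[\phi]$.

**Contributions.**

1. **A direct treatment of the classifier.** A deterministic inequality with a two-display proof (Lemma 1) replaces the M-estimation theory.
2. **The full theorem.** We obtain the ADAEVAL limit law, with its exact variance, under the original assumptions (Theorem 2). No result of the original paper is used.
3. **By-products.** The proof gives the order of the remainder and needs only second moments of the metric and the annotator. We also check that the fit exists with probability tending to one (Proposition 3).

## 2 RELATED WORK

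**Inference with estimated weights.** The estimator, the theorem and the variance formula are due to Anonymous (2027). The effect of an estimated first stage on a limit variance is classical (Newey & McFadden, 1994), and Chen et al. (2020) derive related formulas for two-sample survey data. Datta & Polson (2025) combine prediction-powered inference with inverse probability weighting, and Zou et al. (2026) study it under covariate shift. After the fit has been expanded, our argument is the usual delta-method calculation, a condensed form of the one in Anonymous (2027).

**Linearizing the logistic fit.** The textbook route proves consistency and then expands the score (van der Vaart, 1998, Chapter 5). Hjort & Pollard (1993) merge these stages by means of two lemmas on convex processes. Kuchibhotla (2018) obtains deterministic expansions from the Banach fixed-point theorem. Chardon et al. (2024) use convex localization for finite-sample guarantees on the fit. Section 6 compares the routes to the expansion.

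**Self-concordance.** The work closest to Lemma 1 is Bach's. Bach (2010) uses the property $|\sigma''|\le\sigma'$ of the sigmoid to derive exponential Taylor bounds, and from them a comparison of the minimizer with a Newton step. In an analysis of stochastic gradient descent, Bach (2014, Lemma 14) bounds the Taylor remainder of the gradient by that of the loss; see also Bach & Moulines (2013, Proposition 6). Lemma 1 is a symmetrized form of that bound, taken at a root of the empirical score, and the idea of such a bound is his. Our contribution is its derivation from a single mean value step and its use in place of the whole consistency-and-expansion argument.

## 3 PRELIMINARIES

**Setup.** There are three i.i.d. samples, independent of one another:

- **Labeled data:** $(X_i,Y_i)\sim Q$ for $1\le i\le n$.
- **Target inputs for the classifier:** $X_i\sim P_X$ for $n<i\le n+m$.
- **Target inputs for the synthetic average:** $X^u_j\sim P_X$ for $1\le j\le N$.

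The synthetic annotator supplies a fixed function $\hat E(x)$ that predicts the metric. We write $Q_n[F]=\frac1n\sum_{i=1}^nF(X_i,Y_i)$ for an average over the labeled data. A sum $\sum_i$ without limits runs over all $n+m$ training points. Norms are Euclidean for vectors and operator norms for matrices.

**Importance weighting.** Since $P$ and $Q$ have the same conditional law of $Y$ given $X$, every $P$-integrable $F$ satisfies

$$\mathbb E_Q[wF]=\mathbb E_P[F]. \tag{1}$$

## 4 ADAEVAL

### 4.1 WEIGHT ESTIMATION

Let $\psi(x)$ be a feature vector of fixed dimension and let $\sigma(t)=1/(1+e^{-t})$. Put $\psi_i=\psi(X_i)$, $A_i=\mathbf 1\{i\le n\}$ and $k=m/n$. The logistic maximum likelihood estimator (MLE) $\hat\gamma$ minimizes

$$L(\gamma)=\sum_i\log\big(1+e^{(1-2A_i)\gamma^\top\psi_i}\big).$$

It therefore solves the score equation

$$\sum_i\big(A_i-\sigma(\hat\gamma^\top\psi_i)\big)\psi_i=0. \tag{2}$$

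The learned weight is $\hat w(x)=e^{-\hat\gamma^\top\psi(x)}/k$. If $L$ has no minimizer, $\hat\gamma$ may be given any value. We show that this event has vanishing probability.

### 4.2 THE ESTIMATOR

For a data-dependent coefficient $\hat\lambda$, the estimator is

$$\hat\mu_{\rm adapt}=\frac{\hat\lambda}{N}\sum_{j=1}^N\hat E(X_j^u)+\frac{Q_n[\hat w\,(\phi-\hat\lambda\hat E)]}{Q_n[\hat w]}. \tag{3}$$

As in the original theorem, the weights are neither recalibrated nor clipped.

## 5 THEORETICAL ANALYSIS

This section contains the statements. Appendix A proves them in full.

**Assumptions.** These are the assumptions of Anonymous (2027). Their independence requirement is part of the setup in Section 3.

- (A1) **Weights:** $w$ is bounded above and away from zero.
- (A2) **Weight consistency:** $\sup_x|\hat w(x)-w(x)|\xrightarrow{p}0$.
- (A3) **Metric:** $\phi$ and $\hat E$ are bounded.
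- (A4) **Overlap:** the support of $Q_X$ contains that of $P_X$.
- (A5) **Logistic model:** $k$ is fixed, and $w=e^{-\gamma_0^\top\psi}/k$ for some $\gamma_0$. The features include an intercept and satisfy $\|\psi\|\le B$. The matrix $H$ below is nonsingular. As $n\to\infty$, we have $\hat\lambda\xrightarrow{p}\lambda^*$ and $n/N\to r\in[0,\infty)$.

Write $g=\sigma(\gamma_0^\top\psi)$, $g_i=g(X_i)$ and $\delta=\hat\gamma-\gamma_0$. The score and the information matrix at $\gamma_0$ are

$$S=\frac1n\sum_i(A_i-g_i)\psi_i,\qquad H_n=\frac1n\sum_i g_i(1-g_i)\psi_i\psi_i^\top,$$

and

$$H=\mathbb E[H_n]=\mathbb E_Q[g(1-g)\psi\psi^\top]+k\,\mathbb E_P[g(1-g)\psi\psi^\top].$$

**Lemma 1 (Score Inequality).** *For any data with $\|\psi_i\|\le B$, every solution $\hat\gamma$ of Eq. (2) satisfies*

$$\|S-H_n\delta\|\le B\,\delta^\top S. \tag{4}$$

*Proof sketch.* At each training point, the error in linearizing the sigmoid is at most the change in probability times the change in log-odds. By the score equation, these products add up to exactly $n\,\delta^\top S$. □

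Let $Z=\phi-\lambda^*\hat E$ and $Z_0=Z-\mathbb E_P[Z]$, and define

$$D=-\mathbb E_Q[wZ_0\psi],\qquad C=\mathbb E_Q[wZ_0(1-g)\psi],\qquad \Sigma=\mathrm{Var}_Q\big((1-g)\psi\big)+k\,\mathrm{Var}_P(g\psi).$$

**Theorem 2 (Asymptotic Normality; Anonymous, 2027).** *If (A1)–(A5) hold, then $\sqrt n(\hat\mu_{\rm adapt}-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm adapt})$ with*

$$\sigma^2_{\rm adapt}=\underbrace{\mathbb E_Q[w^2Z_0^2]+(\lambda^*)^2r\,\mathrm{Var}_P(\hat E)}_{\sigma^2_{\rm known}}+\underbrace{2D^\top H^{-1}C+D^\top H^{-1}\Sigma H^{-1}D}_{\sigma^2_{\rm weight}}. \tag{5}$$

The original statement takes the existence of the MLE for granted. The next deterministic fact covers that point, which is its only role here.

**Proposition 3 (Existence).** *If $\|\psi_i\|\le B$ for all $i$ and the smallest eigenvalue of $H_n$ exceeds $B\|S\|$, then $L$ attains its minimum.*

## 6 DISCUSSION

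**On what the proof removes.** Table 1 lists what each route establishes in order to reach the expansion $\delta=H^{-1}S+o_p(n^{-1/2})$.

Table 1: Routes to the linear expansion of the logistic fit.

| Route | Ingredients |
|---|---|
| Anonymous (2027) | Appeal to standard theory |
| van der Vaart (1998) | A consistency theorem, then control of the score on a neighborhood of $\gamma_0$ |
| Hjort & Pollard (1993) | A local quadratic expansion, uniform convergence of convex processes, and an argmin lemma |
| Bach (2010) | Exponential bounds on the loss, gradient and Hessian, then an analysis of Newton's method |
| Kuchibhotla (2018) | Comparison of Hessians on a ball, then a fixed-point theorem |
| This paper | The scalar mean value theorem and the triangle inequality |

The earlier arguments control the loss or its derivatives over a region of parameter space. Lemma 1 compares only the two parameters $\gamma_0$ and $\hat\gamma$, and consistency comes out as a consequence. The rest of the proof shortens too. One expansion of $Q_n[\hat wF]$ handles the weighted residual, the normalization and $\hat\lambda$, so the consistency theorem of the original paper is not needed.

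**On the assumptions.** The proof uses only the setup, Eq. (1), (A5) and $\mathbb E_Q[\phi^2+\hat E^2]<\infty$. It makes no use of the intercept. By Eq. (10) below, the linearization error is $O_p(n^{-1})$ whenever $\hat\lambda-\lambda^*=O_p(n^{-1/2})$.

**Limitations.** (1) The argument relies on the logistic link and bounded features, both of which the theorem assumes. The general methods in Table 1 cover more losses. (2) Like the original theorem, it does not treat Platt scaling, active clipping, penalized fits or a misspecified weight model.

## 7 CONCLUSION

At a root of the logistic score equation, the linearization error is at most $B\,\delta^\top S$. Because $S$ is a centered average, this error can be absorbed into the linear term with no prior knowledge of $\delta$. The ADAEVAL theorem then reduces to the central limit theorem for three independent sample means.

## A PROOFS OF MAIN RESULTS

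### A.1 PROOF OF LEMMA 1 (SCORE INEQUALITY)

*Proof.* Put $t_i=\delta^\top\psi_i$ and $d_i=\sigma(\hat\gamma^\top\psi_i)-g_i$. Since $\sigma'=\sigma(1-\sigma)>0$, the mean value theorem gives $d_i=p_i(1-p_i)t_i$ for some $p_i$ between $g_i$ and $g_i+d_i$. In particular, $d_it_i\ge0$. The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, so

$$|d_i-g_i(1-g_i)t_i|\le|p_i-g_i|\,|t_i|\le d_it_i .$$

Eq. (2) says that $S=\frac1n\sum_id_i\psi_i$. Using this twice,

$$\|S-H_n\delta\|=\Big\|\frac1n\sum_i\big(d_i-g_i(1-g_i)t_i\big)\psi_i\Big\|\le\frac Bn\sum_id_it_i=B\,\delta^\top S.\qquad\square$$

### A.2 PROOF OF THEOREM 2 (ASYMPTOTIC NORMALITY)

Since $m=kn$ and $n/N$ is bounded, Chebyshev's inequality shows that the average of a square-integrable function over any of the three samples is within $O_p(n^{-1/2})$ of its mean. Note also that $w$ is bounded, because $\psi$ is.

*Proof. Step 1 (the fit).* By (A5), $1-g=kwg$. Eq. (1) then gives $\mathbb E[S]=\mathbb E_Q[(1-g)\psi]-k\,\mathbb E_P[g\psi]=0$. Hence $\|S\|$ and $\varepsilon:=B\|S\|+\|H_n-H\|$ are both $O_p(n^{-1/2})$.

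The matrix $H$ is positive semidefinite and nonsingular, so its smallest eigenvalue $c$ is positive. We work on the event $\varepsilon\le c/2$, whose probability tends to one. There $B\|S\|<c-\|H_n-H\|$, so the MLE exists by Proposition 3. Lemma 1 gives $\|H\delta-S\|\le\varepsilon\|\delta\|$, and thus $c\|\delta\|\le\|S\|+\frac c2\|\delta\|$. Therefore

$$\|\delta\|\le\frac{2\|S\|}{c}=O_p(n^{-1/2}),\qquad \|\delta-H^{-1}S\|\le\frac{\varepsilon\|\delta\|}{c}=O_p(n^{-1}). \tag{6}$$

*Step 2 (substitution).* We have $\hat w=we^{-\delta^\top\psi}$, and $|e^{-t}-1+t|\le t^2$ for $|t|\le1$. Fix $F\in L^2(Q)$. With probability tending to one $B\|\delta\|\le1$, and then

$$\big|Q_n[\hat wF]-Q_n[wF]+Q_n[wF\psi]^\top\delta\big|\le B^2\|\delta\|^2\,Q_n[w|F|]. \tag{7}$$

Inserting Eq. (6) and $Q_n[wF\psi]=\mathbb E_Q[wF\psi]+O_p(n^{-1/2})$ gives

$$Q_n[\hat wF]=Q_n[wF]-\mathbb E_Q[wF\psi]^\top H^{-1}S+O_p(n^{-1}). \tag{8}$$

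In particular, $Q_n[\hat wF]=\mathbb E_P[F]+O_p(n^{-1/2})$ by Eq. (1).

Let $E_0=\hat E-\mathbb E_P[\hat E]$ and $\bar E_0=\frac1N\sum_jE_0(X_j^u)$. Eq. (3) does not change when a constant is subtracted from $\hat E$, and $Z_0=\phi-\mu-\lambda^*E_0$. So we have the identity

$$\hat\mu_{\rm adapt}-\mu=\lambda^*\bar E_0+\frac{Q_n[\hat wZ_0]}{Q_n[\hat w]}+(\hat\lambda-\lambda^*)\Big(\bar E_0-\frac{Q_n[\hat wE_0]}{Q_n[\hat w]}\Big). \tag{9}$$

Apply Eq. (8) with $F=1$, $Z_0$ and $E_0$. The denominator is $1+O_p(n^{-1/2})$. Both numerators are $O_p(n^{-1/2})$, as is $\bar E_0$. With $v=H^{-1}D$, we obtain

$$\hat\mu_{\rm adapt}-\mu=\underbrace{\lambda^*\bar E_0+Q_n[wZ_0]+v^\top S}_{T_n}+O_p(n^{-1})+(\hat\lambda-\lambda^*)\,O_p(n^{-1/2}). \tag{10}$$

*Step 3 (CLT).* The term $T_n$ has mean zero. Splitting $S$ by sample writes it as a sum of three independent sample means:

$$T_n=\lambda^*\bar E_0+Q_n\big[wZ_0+(1-g)v^\top\psi\big]-\frac km\sum_{i=n+1}^{n+m}g_i\,v^\top\psi_i .$$

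Center each of the three and apply the central limit theorem. Since $n/N\to r$ and $nk^2/m=k$, the sequence $\sqrt n\,T_n$ converges to a centered normal law with variance

$$(\lambda^*)^2r\,\mathrm{Var}_P(\hat E)+\mathrm{Var}_Q\big(wZ_0+(1-g)v^\top\psi\big)+k\,\mathrm{Var}_P(g\,v^\top\psi).$$

Because $\mathbb E_Q[wZ_0]=0$, the last two terms sum to $\mathbb E_Q[w^2Z_0^2]+2v^\top C+v^\top\Sigma v$. The variance is therefore that of Eq. (5). The remainder in Eq. (10) is $o_p(n^{-1/2})$, so Slutsky's lemma completes the proof. □

### A.3 PROOF OF PROPOSITION 3 (EXISTENCE)

The link between existence and non-separation is classical (Silvapulle, 1981). We prove the part we need.

*Proof.* Suppose a unit vector $u$ satisfies $(2A_i-1)u^\top\psi_i\ge0$ for all $i$. Since $g_i(1-g_i)\le|A_i-g_i|$ and $|u^\top\psi_i|\le B$,

$$u^\top H_nu\le\frac Bn\sum_i|A_i-g_i|\,|u^\top\psi_i|=B\,u^\top S\le B\|S\|,$$

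contrary to the hypothesis. So the continuous function $u\mapsto\max_i(1-2A_i)u^\top\psi_i$ has a positive minimum $\eta$ on the unit sphere. As $\log(1+e^t)\ge\max(t,0)$, it follows that $L(\gamma)\ge\eta\|\gamma\|$. The continuous function $L$ therefore attains its minimum. □
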